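\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}

\title{How Much Overestimation Can a Backup Operator Remove?\\ Minimax Rates for Factorized Team Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In cooperative Q-learning with $N$ agents and $n$ actions each, the max-operator overestimates the team value by an amount proportional to $N$. Soft operators reduce this error at the price of oversmoothing. We determine how far any operator can go when the action values carry Gaussian errors of size $\sigma$, allowing all estimators, centralized or not. If $\log N=n^{o(1)}$, the least worst-case error for an additive team value is $(1+o(1))\sigma N\sqrt{(\log n)/2}$. This is half the error of the max-operator, and Mellowmax attains it at an explicit temperature. The order $\sigma N\sqrt{\log n}$ persists up to $\log N=n^{1/2-\epsilon}$, for every mixer with slopes bounded above and below. Once $\log N$ exceeds $\sqrt n$ by a polylogarithmic factor, the minimax rate for the additive mixer becomes $\sigma Nn^{1/4}/\sqrt{\log N}$. We attain it with a new operator modelled on quantum search. For nonlinear mixers this improvement can fail however large the team is.
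\end{abstract}

\section{Introduction}

The maximum of noisy action values is biased upwards, and Q-learning feeds this bias into its own targets (Thrun and Schwartz 1993). Remedies include double estimators (van Hasselt, Guez, and Silver 2016), Mellowmax (Asadi and Littman 2017), the softmax backup (Song, Parr, and Carin 2019) and head averaging (Nguyen, Barrett, and Jun 2024). All of them risk the opposite error, since they can underestimate a state that has one good action among many.

Gan, Zhang, and Tan (2021) call this second error oversmoothing, and they designed the Soft Mellowmax operator (SM2) to balance the two. They also showed that the problem grows with the team. In factorized methods such as VDN (Sunehag et al.\ 2018) and QMIX (Rashid et al.\ 2018), the overestimation is proportional to the number of agents, and SM2 removes some of it. Li et al.\ (2026) bound the bias of the joint maximum under Gaussian errors. These results concern particular operators. They leave open whether a better operator could remove both errors, and with them the linear growth in $N$.

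There is reason to hope so. The errors of different agents are independent, so a team can afford an operator of very large variance if its bias is small. No unbiased estimator of a maximum exists (Blumenthal and Cohen 1968; see also Hirano and Porter 2012 and van Hasselt 2013), and vanishing bias forces diverging variance (Doss and Sethuraman 1989), but these facts give no rate. The closest earlier result is that of Cai and Low (2011), who built on Lepski, Nemirovski, and Spokoiny (1999). They estimate the $\ell_1$ norm of a Gaussian mean, which amounts to two actions per agent, and obtain the rate $\sigma N/\sqrt{\log N}$. At the other extreme, $N=1$, the answer follows from the detection boundary for sparse signals (Ingster 1997; Donoho and Jin 2004).

This paper treats general $N$ and $n$ and finds a phase transition at $\log N=n^{1/2+o(1)}$. Below it, no estimator improves on the order of the error of the max-operator. Above it, the error for the additive mixer has exact order $\sigma Nn^{1/4}/\sqrt{\log N}$. In the window between the two ranges our bounds match only up to a power of $\log n$.

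The square root is the one in the approximate degree of the OR function (Nisan and Szegedy 1994). Our operator uses a scalar version of the idea of H{\o}yer, Mosca, and de Wolf (2003), who interleave amplitude amplification with error reduction. It is made unbiased by the imaginary-noise device of Stefanski (1989). The lower bounds use two priors, as Cai and Low do, and compose an outer with an inner construction, as in lower bounds on approximate degree (Bun and Thaler 2013). The main new step is a family of priors that is holomorphic in a parameter and corrects itself at infinitely many scales. This step gives the rate above the transition without a logarithmic loss.

Section 2 sets up the model. Section 3 introduces the new operator and gives the trade-off between bias and variance for one agent. Section 4 contains the multi-agent results, and Section 5 concludes. All proofs are in the Appendix.

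\section{Background}

\subsection{Noisy action values}
Fix a state with $n\ge2$ actions. Write $\theta=Q^*(s,\cdot)\in\R^n$ for the true action values and $M(\theta)=\max_a\theta_a$. The learner holds estimates
\[
Y=\theta+\sigma Z,\qquad Z\sim\mathcal N(0,I_n),
\]
where $\sigma$ is known. Gan, Zhang, and Tan use uniform errors around equal action values. We use Gaussian errors, the limiting law of averaged targets, and let $\theta$ be arbitrary so that oversmoothing also counts.

An \emph{operator} $\hat M$ is any measurable, possibly randomized, function of $Y$. If $Y$ is a vector of sample means of Gaussian targets, then it is a sufficient statistic. Double, cross-validated and ensemble estimators are therefore operators in this sense. The worst overestimation and the worst oversmoothing of $\hat M$ are
\[
\varTheta^+=\sup_\theta\,[\E\hat M-M(\theta)],\qquad
\varTheta^-=\sup_\theta\,[M(\theta)-\E\hat M].
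\]

\subsection{The Mellowmax and SM2 operators}
For $\omega>0$ and $\alpha\in\R$, these operators are
\[
mm_\omega(Y)=\frac1\omega\log\Big(\frac1n\sum_ae^{\omega Y_a}\Big),\qquad
sm_{\alpha,\omega}(Y)=\frac1\omega\log\frac{\sum_ae^{(\alpha+\omega)Y_a}}{\sum_ae^{\alpha Y_a}}.
\]
For Mellowmax, Jensen's inequality gives $\varTheta^+\le\omega\sigma^2/2$. Keeping only the best action in the sum gives $\varTheta^-\le(\log n)/\omega$. The max-operator has $\varTheta^-\le0$ and $\varTheta^+=\sigma\E\max_aZ_a\le\sigma\sqrt{2\log n}$, with asymptotic equality. Both operators are $1$-Lipschitz, so their variance is at most $\sigma^2$ by the Gaussian Poincar\'e inequality.

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

\section{Overestimation, Oversmoothing and Variance}

We first construct an operator that buys small bias with large variance. We then show that its exchange rate is optimal.

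\subsection{The Cascade Operator}
Rescale so that $\sigma=1$. Let $h$ be the distribution function of the density proportional to $(\sin(\Omega x)/x)^4$. The absolute constant $\Omega$ is chosen so large that
\begin{equation}\label{eq:h}
h(-x)=1-h(x)\le x^{-3}/16\qquad(x>0).
\end{equation}
Let $J$ be the least integer with $4^J\ge8n$. Given $x\in\R^n$, let each action $a$ take $J$ tests, passing the $k$th with probability $h(kx_a)$, all independently. For $0\le j<J$, let $q_j$ be the fraction of actions that pass their first $j+1$ tests. Define
\begin{equation}\label{eq:u}
u_0=1,\qquad u_{j+1}=u_j-4^jq_ju_j^2,\qquad U(x)=\E u_J .
\end{equation}
The function $U$ is a polynomial in the numbers $h(kx_a)$, so it is entire. It is near $1$ when all $x_a$ are well below zero, and small when some $x_a\ge1$.

For a resolution $\omega\ge1$, put $k^*=\lceil3\log_3\omega\rceil$ and
\[
W_t(\theta)=\prod_{k=0}^{k^*}U\big(2^{-k}[\,\omega(\theta-t)-3^k\,]\big),
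\]
where scalars are subtracted from every coordinate. This approximates the indicator of $t\ge M(\theta)$.

Draw an independent standard Gaussian vector $Z'$ and set $Y^\pm=Y\pm Z'$ and $T=\max_aY^+_a$. The \emph{cascade operator} is
\[
cm_\omega(Y)=T+\omega^2-\int_{T-\omega^2}^{T+\omega^2}\hat W_t\,dt,\qquad
\hat W_t=\E_{Z''}\,W_t\big(Y^-+\ii\sqrt2\,Z''\big),
\]
where $Z''$ is another standard Gaussian vector. By symmetry, $\hat W_t$ is real.

\begin{thm}\label{th:cascade}
Let $\sigma=1$ and $\omega\ge\log(en)$. For every $\theta\in\R^n$,
\[
|\E\,cm_\omega(Y)-M(\theta)|\le C/\omega,\qquad
\E\,(cm_\omega(Y)-M(\theta))^2\le\exp(C\sqrt n\,\omega^2).
\]
\end{thm}

See Appendix A.1 for the proof. Resolving one action value to accuracy $1/\omega$ multiplies the variance by $e^{O(\omega^2)}$. Each term in the expansion of $U$ involves only $O(\sqrt n)$ actions, so this cost is paid $O(\sqrt n)$ times instead of $n$ times.

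\subsection{The Optimal Trade-off}
For $D\ge1$, let $\mathcal B(n,D)$ be the infimum of $\varTheta^++\varTheta^-$ over all operators whose variance is at most $\sigma^2e^D$ at every $\theta$.

\begin{thm}\label{th:bv}
Fix $0<\epsilon<1/2$.

\noindent(I) If $n\to\infty$ and $D=n^{o(1)}$, then $\mathcal B(n,D)=(1+o(1))\,\sigma\sqrt{2\log n}$.

\noindent(II) If $D\le n^{1/2-\epsilon}$, then $c_\epsilon\,\sigma\sqrt{\log n}\le\mathcal B(n,D)\le\sigma\sqrt{2\log n}$, where $c_\epsilon>0$ depends only on $\epsilon$.

\noindent(III) If $D\ge\sqrt n\log^{25}n$, then
\[
c\,\sigma\,\frac{n^{1/4}}{\sqrt D}\le\mathcal B(n,D)\le C\,\sigma\,\frac{n^{1/4}}{\sqrt D}.
\]
\end{thm}

\begin{cor}\label{cor:sm2}
Uniformly in $\alpha$ and $\omega$, SM2 satisfies $\varTheta^++\varTheta^-\ge(1-o(1))\sigma\sqrt{2\log n}$ as $n\to\infty$.
\end{cor}

Both statements are proved in Appendix A.4. Part (I) is a conservation law. To first order, each unit of worst-case overestimation that an operator removes returns as a unit of worst-case oversmoothing. This holds even if the operator may inflate the variance by any power of $n$. Parts (II) and (III) show that the order of the total bias first drops at variance $\exp(n^{1/2+o(1)})$.

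\section{Optimal Backups for Multi-Agent Reinforcement Learning}

Consider $N$ agents with true values $\theta_i\in\R^n$ and independent estimates $Y_i=\theta_i+\sigma Z_i$. A known mixer $f:\R^N\to\R$ defines the team value
\[
V(\theta)=f\big(M(\theta_1),\dots,M(\theta_N)\big).
\]
We use the condition of Gan, Zhang, and Tan, written with difference quotients and with a positive lower slope.

\begin{Assumption}\label{as:mix}
There are $0<l\le L$ such that $lt\le f(v+te_i)-f(v)\le Lt$ for all $v\in\R^N$, $t\ge0$ and $i\le N$.
\end{Assumption}

The minimax error of the team backup is
\[
\mathcal R_f(N,n)=\inf_{\hat V}\sup_\theta\E|\hat V-V(\theta)|.
\]
The infimum ranges over all estimators based on $(Y_1,\dots,Y_N)$, with no restriction on variance or form. We write $\mathcal R(N,n)$ when $f$ is the sum, as in VDN.

\begin{thm}\label{th:mixer}
Fix $l$, $L$ and $0<\epsilon<1/2$. The following hold uniformly over mixers satisfying Assumption \ref{as:mix}.

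\noindent(I) For all $N$ and $n$, applying Mellowmax with $\omega=\sqrt{2\log n}/\sigma$ to each agent gives
\[
\mathcal R_f(N,n)\le L\sigma N\big(\sqrt{(\log n)/2}+1\big).
\]
(II) If $n\to\infty$ and $\log(eN)=n^{o(1)}$, then $\mathcal R_f(N,n)\ge(l-o(1))\,\sigma N\sqrt{(\log n)/2}$.

\noindent(III) If $\log(eN)\le n^{1/2-\epsilon}$ and $n\ge n_0(\epsilon,L/l)$, then $\mathcal R_f(N,n)\ge c\,\epsilon^2l\sigma N\sqrt{\log n}$.
\end{thm}

The linear growth in $N$ is thus a property of the estimation problem and not of the max-operator. For VDN in the range of (II), Mellowmax is asymptotically minimax, with a temperature that depends only on $n$ and $\sigma$. Neither SM2 nor a centralized correction improves its leading constant. The maximum shifted down by $\sigma\sqrt{(\log n)/2}$ attains the same constant.

The next theorem is our main result. It locates the team size at which this picture changes and gives the rate beyond it.

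\begin{thm}\label{th:vdn}
Let $D=\log(eN)$ and fix $0<\epsilon<1/2$.

\noindent(I) If $D\le n^{1/2-\epsilon}$, then
\[
c_\epsilon\,\sigma N\sqrt{\log n}\le\mathcal R(N,n)\le C\sigma N\sqrt{\log n}.
\]
(II) If $D\ge\sqrt n\log^{25}n$, then
\[
c\,\frac{\sigma Nn^{1/4}}{\sqrt{\log(eN)}}\le\mathcal R(N,n)\le C\,\frac{\sigma Nn^{1/4}}{\sqrt{\log(eN)}}.
\]
(III) In the remaining window, $c\,\sigma N/\log^{13}n\le\mathcal R(N,n)\le C\sigma N\sqrt{\log n}$.
\end{thm}

The upper bound in (II) comes from summing cascade operators over the agents. For $n=2$ we recover the rate of Cai and Low. The theorem also applies across time. In a chain of $H$ states with action-independent transitions and additive rewards, the optimal value is a sum of $NH$ maxima, so $NH$ takes the place of $N$.

The gain in (II) does not extend to general monotonic mixers.

\begin{thm}\label{th:qmix}
Let $0<l<L$. For every $N\ge N_0(L/l)$ and every $n\ge2$, some mixer satisfying Assumption \ref{as:mix} has
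\[
\mathcal R_f(N,n)\ge c\,(L-l)\,\sigma N\sqrt{\log n}.
\]
\end{thm}

Appendix A.5 proves these three theorems. By Theorems \ref{th:mixer}(I) and \ref{th:qmix}, for fixed $l<L$ the worst mixer has minimax error of order $\sigma N\sqrt{\log n}$ for all large $N$, with no phase transition.

\section{Conclusion and Future Work}

We have determined how much of the error of a factorized backup can be removed by changing the operator. For teams with $\log N=n^{o(1)}$ and an additive mixer, the answer is asymptotically one half, and Mellowmax achieves it. A gain by more than a constant factor requires a team of size $\exp(n^{1/2-o(1)})$. Beyond the transition, the cascade operator attains the optimal rate.

Our results are worst-case statements about independent Gaussian errors. They do not cover uniform errors, or errors that are correlated through a shared network. The exact order inside the window of Theorem \ref{th:vdn}(III) also remains open, and we have not optimized the exponent $25$.

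\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Asadi, K.; and Littman, M. L. 2017. An alternative softmax operator for reinforcement learning. In \emph{ICML}.

Blumenthal, S.; and Cohen, A. 1968. Estimation of the larger of two normal means. \emph{J. Amer. Statist. Assoc.} 63.

Bohr, H. 1935. Ein allgemeiner Satz \"uber die Integration eines trigonometrischen Polynoms. \emph{Prace Mat.-Fiz.} 43.

Bun, M.; and Thaler, J. 2013. Dual lower bounds for approximate degree and Markov--Bernstein inequalities. In \emph{ICALP}.

Cai, T. T.; and Low, M. G. 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39(2): 1012--1041.

Donoho, D.; and Jin, J. 2004. Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32.

Doss, H.; and Sethuraman, J. 1989. The price of bias reduction when there is no unbiased estimate. \emph{Ann. Statist.} 17(1): 440--442.

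Gan, Y.; Zhang, Z.; and Tan, X. 2021. Stabilizing Q learning via soft mellowmax operator. In \emph{AAAI}.

Hirano, K.; and Porter, J. R. 2012. Impossibility results for nondifferentiable functionals. \emph{Econometrica} 80.

H{\o}yer, P.; Mosca, M.; and de Wolf, R. 2003. Quantum search on bounded-error inputs. In \emph{ICALP}.

Ingster, Y. I. 1997. Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} 6.

Lepski, O.; Nemirovski, A.; and Spokoiny, V. 1999. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113.

Li, Y.; Zhang, B.; Chen, H.; Jiang, Z.; Li, D.; and Xu, Z. 2026. QSIM: Mitigating overestimation in multi-agent reinforcement learning via action similarity weighted Q-learning. arXiv:2602.22786.

Nemirovski, A. 2000. Topics in non-parametric statistics. \emph{Lecture Notes in Math.} 1738.

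Nguyen, T. N.; Barrett, J.; and Jun, K.-S. 2024. HAVER: Instance-dependent error bounds for maximum mean estimation and applications to Q-learning and Monte Carlo tree search. arXiv:2411.00405.

Nisan, N.; and Szegedy, M. 1994. On the degree of Boolean functions as real polynomials. \emph{Comput. Complexity} 4.

Rashid, T.; et al. 2018. QMIX: Monotonic value function factorisation for deep multi-agent reinforcement learning. In \emph{ICML}.

Song, Z.; Parr, R.; and Carin, L. 2019. Revisiting the softmax Bellman operator: New benefits and new perspective. In \emph{ICML}.

Stefanski, L. A. 1989. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods} 18.

Sunehag, P.; et al. 2018. Value-decomposition networks for cooperative multi-agent learning based on team reward. In \emph{AAMAS}.

Thrun, S.; and Schwartz, A. 1993. Issues in using function approximation for reinforcement learning. In \emph{Connectionist Models Summer School}.

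van Hasselt, H. 2013. Estimating the maximum expected value: An analysis of (nested) cross validation and the maximum sample average. arXiv:1302.7175.

van Hasselt, H.; Guez, A.; and Silver, D. 2016. Deep reinforcement learning with double Q-learning. In \emph{AAAI}.

Wyner, A. D. 1975. The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory} 21.
\par}

\section*{Appendix}
By scaling, we take $\sigma=1$ throughout. We write $\varphi$ for the standard normal density and $\|\nu\|$ for the total variation norm of a signed measure.

\subsection*{A.1 Analysis of the Cascade Operator}

\begin{lem}\label{lem:U}
On $\R^n$ we have $0\le U\le1$. If $\max_ax_a\ge1$, then $U(x)\le1/4$. If $\max_ax_a\le-v\le-1$, then $1-U(x)\le v^{-3}$.
\end{lem}

\begin{proof}
Set $q_J=q_{J-1}$ and $P_j=4^jq_ju_j$, so that $u_{j+1}=u_j(1-P_j)$. We have $P_0\in[0,1]$. Since $q_{j+1}\le q_j$, induction gives
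\[
0\le P_{j+1}\le4P_j(1-P_j)\le1.
\]
Hence $u_J=\prod_{j<J}(1-P_j)\in[0,1]$ and $1-u_J\le\sum_{j<J}4^jq_j$.

If some action passes all its tests, then $P_J\le1$ gives $u_J\le n4^{-J}\le1/8$. By \eqref{eq:h}, an action with $x_a\ge1$ fails some test with probability at most $\sum_kk^{-3}/16\le1/8$. This proves the second claim.

In the last case, $\E q_j\le(v^{-3}/16)^{j+1}$. Multiplying by $4^j$ and summing proves the third claim.
\end{proof}

Say that a function on $\mathbb C^n$ has \emph{type} $(A,s,\Lambda)$ if it is a finite sum $\sum_rc_rF_r$ of entire functions with
\[
\sum_r|c_r|\le A,\qquad|F_r(x+\ii y)|\le\exp\Big(\sum_a\xi_{ra}|y_a|\Big).
\]
Here each $\xi_r$ is a nonnegative vector with at most $s$ nonzero entries and Euclidean norm at most $\Lambda$. Under products, the parameters $A$ multiply, while $s$ and $\Lambda$ add. Real translations preserve the type, and dilating the argument scales $\Lambda$.

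\begin{lem}\label{lem:type}
The function $U$ has type $(e^{C\sqrt n},\,6\sqrt n,\,Cn^{1/4})$.
\end{lem}

\begin{proof}
The function $h$ is entire of exponential type $4\Omega$ and is bounded by $1$ on $\R$. Hence $|h(x+\ii y)|\le e^{4\Omega|y|}$. The probability of passing the first $j+1$ tests is $H_j(x)=\prod_{k\le j+1}h(kx)$, so
\[
|H_j(x+\ii y)|\le e^{4\Omega(j+1)^2|y|}.
\]

By \eqref{eq:u}, $u_J$ is a polynomial of degree at most $2^{J-1-j}$ in $q_j$. Let $A_j$ be the sum of the absolute coefficients of $u_j$. Then $A_{j+1}\le2^{2j+1}A_j^2$, which gives $\log_2A_J\le3\cdot2^J$. Also $2^J\le6\sqrt n$.

Each $q_j$ is an average over actions of the indicators of passing $j+1$ tests. A monomial in the $q_j$ is therefore an average of products of such indicators. The events for one action are nested, so in each product we keep only the deepest indicator of each action. Its expectation is then $\prod_{a\in S}H_{j_a}(x_a)$, where at most $2^{J-1-j}$ actions have $j_a=j$. Thus $|S|\le2^J$, and the corresponding vector $\xi$ satisfies
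\[
\|\xi\|_2^2\le16\Omega^2\sum_j2^{J-1-j}(j+1)^4\le C\sqrt n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cascade}]
\emph{Approximation.} Write $M=M(\theta)$ and $v=\omega(M-t)$. For $v\le0$, Lemma \ref{lem:U} gives
\[
1-W_t(\theta)\le\sum_k8^k(|v|+3^k)^{-3}.
\]
The integral of the right side over $v\le0$ is at most $\frac12\sum_k(8/9)^k$.

If $v\ge2\cdot3^k$ with $k\le k^*$, then each of the first $k+1$ factors of $W_t$ is at most $1/4$. Since $2\omega^3\le2\cdot3^{k^*}$, the integral of $W_t$ over $0\le v\le2\omega^3$ is at most $2+\sum_k(3/4)^k$. Therefore
\begin{equation}\label{eq:W}
\int_{M-2\omega^2}^\infty\big|W_t(\theta)-1_{\{t\ge M\}}\big|\,dt\le C/\omega.
\end{equation}

\emph{Size.} By Lemma \ref{lem:type}, $W_t$ has type $(A,s,\Lambda)$ with $\log A+s\le C(k^*+1)\sqrt n$ and $\Lambda\le Cn^{1/4}\omega\sum_k2^{-k}$. A standard normal $Z_1$ satisfies $\E e^{\sqrt2\xi|Z_1|}\le2e^{\xi^2}$. As $k^*\le C\omega^2$, we get
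\begin{equation}\label{eq:size}
|\hat W_t|\le A\,2^se^{\Lambda^2}\le\exp(C\sqrt n\,\omega^2).
\end{equation}

\emph{Bias.} The vectors $Y^+$ and $Y^-$ are independent with law $\mathcal N(\theta,2I)$. The coordinates of $Y^--\theta+\ii\sqrt2Z''$ are independent and rotation invariant in $\mathbb C$. The mean value property therefore gives $\E\hat W_t=W_t(\theta)$, and so
\[
\E[cm_\omega\mid T]=T+\omega^2-\int_{T-\omega^2}^{T+\omega^2}W_t(\theta)\,dt.
\]
If $|T-M|\le\omega^2$, this is within $C/\omega$ of $M$ by \eqref{eq:W}. Otherwise it is within $|T-M|+\omega^2\le2(T-M)^2/\omega^2$ of $M$.

Finally, $\E(T-M)^2\le2\E\max_aZ_a^2\le C\log(en)\le C\omega$. This proves the bias bound. Together with \eqref{eq:size}, it also proves the bound on the mean square error.
\end{proof}

\subsection*{A.2 Holomorphic Families of Priors}

We use three classical tools.

\emph{A kernel.} Fix an even real function $K$ whose Fourier transform equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and lies in the Gevrey class of order $3/2$. Then $K$ and $K'$ are $O(e^{-c|x|^{2/3}})$. Put $K_\xi(x)=\xi K(\xi x)$.

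\emph{Bohr's inequality} (Bohr 1935). If $F,F'\in L^p(\R)$ with $p\in\{1,\infty\}$, and $\hat F$ vanishes on $(-\xi,\xi)$, then $\|F\|_p\le(2/\xi)\|F'\|_p$. Apply it $m=\lfloor\xi^2/36\rfloor$ times and use $\|\varphi^{(m)}\|_1\le\sqrt{m!}$. For a signed measure $\nu$ this gives
\begin{equation}\label{eq:smooth}
\hat\nu=0\text{ on }(-\xi,\xi)\quad\Longrightarrow\quad\|\nu*\varphi\|_1\le e^{1-\xi^2/36}\|\nu\|.
\end{equation}

\emph{Chebyshev extrapolation.} Let $x_1,\dots,x_m$ be the extremal points of the Chebyshev polynomial $T_{m-1}$, moved to $[-R,0]$, and let $\ell_k$ be their Lagrange polynomials. For $x>0$, the measure
\[
\rho^{m,R}_x=\delta_x-\sum_k\ell_k(x)\delta_{x_k}
\]
annihilates polynomials of degree less than $m$. The signs of the $\ell_k(x)$ alternate, so
\begin{equation}\label{eq:cheb}
\sum_k|\ell_k(x)|=T_{m-1}(1+2x/R)\le e^{2m\sqrt{x/R}}.
\end{equation}

For two priors $\pi_0,\pi_1$ on $\theta$, let $\Delta=\E_{\pi_1}M-\E_{\pi_0}M$. Let $\eta$ be the $L^1$ distance between the two marginal densities of $Y$.

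\begin{lem}\label{lem:family}
Let $(\mu_z)_{z\in\R}$ be probability measures on $\R$. Put $\Pi_z=\delta_0\otimes\mu_z^{\otimes(n-1)}$ and $g(z)=\E_{\Pi_z}M$, and assume $g(z)=O(1+|z|)$. Suppose that $z\mapsto\mu_z*\varphi$ extends to a holomorphic $L^1$-valued function on the strip $|\operatorname{Im}z|<y$, with norm at most $1+C/n$.

For $d>0$ and $0<z_1\le1/d$, put $\chi(s)=K_d(s-z_1)-K_d(s)$. Let $\pi_0$ and $\pi_1$ be the normalizations of
\[
\Pi_0+\int\Pi_s\,\chi_+(s)\,ds\qquad\text{and}\qquad\Pi_{z_1}+\int\Pi_s\,\chi_-(s)\,ds.
\]
Then $M\ge0$ under both priors, and
\[
\eta\le Ce^{-dy/6},\qquad
\Delta=\frac{g(z_1)-g(0)-\int g\chi}{1+\|\chi\|_1/2},\qquad
\int|s|^a|\chi(s)|\,ds\le Cz_1d^{1-a}\quad(0\le a\le1).
\]
\end{lem}

\begin{proof}
The first coordinate of $\theta$ is zero, so $M\ge0$. Since $\int\chi=0$, both normalizing constants equal $1+\|\chi\|_1/2$, which gives the formula for $\Delta$. The bound on $\chi$ follows from the decay of $K'$.

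Take a test function $\psi$ with $|\psi|\le1$, and let $G(z)=\E_{\Pi_z}\psi(Y)$. It extends holomorphically to the strip, where $|G|\le(1+C/n)^{n-1}\le C$. Cauchy's estimates give $|G^{(m)}|\le Cm!\,y^{-m}$ on $\R$.

The function $F=G-G*K_d$ has no spectrum in $(-d,d)$. Applying Bohr's inequality $m=\lfloor dy/6\rfloor$ times yields
\[
\|F\|_\infty\le C\Big(\frac{2m}{dy}\Big)^m\le Ce^{-dy/6}.
\]
The expectations of $\psi(Y)$ under $\pi_1$ and $\pi_0$ differ by $(F(z_1)-F(0))/(1+\|\chi\|_1/2)$. Taking the supremum over $\psi$ bounds $\eta$.
\end{proof}

\subsection*{A.3 Construction of the Priors}

\begin{lem}\label{lem:small}
Let $n\to\infty$ and $D\ge1$. In each of the following cases there are priors under which $M\in\{0,\tau\}$, with $\Delta=(1-o(1))\tau$ and $\eta\le e^{-D}/n$.

\noindent(a) $D=n^{o(1)}$ and $\tau=\sqrt{2\beta\log n}$, for any fixed $0<\beta<1$.

\noindent(b) $D\le n^{1/2-\epsilon}$, for some $\tau$ between $\epsilon^2\sqrt{\log n}/20$ and $C\sqrt{\log n}$.
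\end{lem}

\begin{proof}
Use Lemma \ref{lem:family} with $y=1$, $d=6(D+2\log n)$ and $z_1=1/(d\log n)$. Then $\|\chi\|_1\to0$, and $\eta\le e^{-D}/n$ for large $n$. It suffices to find an admissible family supported on $(-\infty,0]\cup\{\tau\}$ with $\mu_0(\{\tau\})=0$ and $n\mu_{z_1}(\{\tau\})\to\infty$.

(a) Let $\mu_z=(1-p)\delta_0+p\,\delta_\tau$, where
\[
p=p(z)=\frac{d^2\log^3n}{n}\,\sin^2z.
\]
Then $np(z_1)\to\infty$, and $|p|\le n^{-1+o(1)}$ on the strip. We have $\|\mu_z*\varphi\|_1=\E|1+X|$ with $X=p\,(e^{\tau Z_1-\tau^2/2}-1)$, and $\E X=0$.

Fix $1<q<\min(2,1/\beta)$. Every complex number $X$ satisfies $|1+X|\le1+\operatorname{Re}X+2|X|^q$. Hence
\[
n\,(\|\mu_z*\varphi\|_1-1)\le4n|p|^qe^{q(q-1)\tau^2/2}\le n^{(q-1)(q\beta-1)+o(1)}\to0.
\]

(b) Let $m=\lceil\log n\rceil+1$, $R=\sqrt m/5$ and $\tau=\epsilon^2R/4$. Normalize $\rho_\tau^{m,R}$ to a measure $\nu=\nu_+-\nu_-$ whose two parts are probability measures. Set
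\[
\mu_z=\nu_-+\sin^2z\cdot\nu.
\]
The measure $\nu$ is supported on $[-R,R]$ and annihilates polynomials of degree less than $m$. Taylor's theorem gives
\[
\|\nu*\varphi\|_1\le2R^m/\sqrt{m!}\le2e^{-m}\le2/n,
\]
so the family is admissible. By \eqref{eq:cheb}, $\nu(\{\tau\})\ge e^{-\epsilon m}\ge cn^{-\epsilon}$. Since $d\le Cn^{1/2-\epsilon}\log n$, we get $n\mu_{z_1}(\{\tau\})\ge cn^\epsilon/\log^4n\to\infty$.
\end{proof}

Above the transition we need perturbations with no low frequencies, while $\mu_z$ must stay nonnegative on $(0,\infty)$, where $\mu_0$ has no mass. Removing the low frequencies of a perturbation creates a little negative mass there. The next lemma repairs this with a smaller perturbation at a coarser scale, and repeats the step.

\begin{lem}\label{lem:scales}
There are increasing integers $R_0,R_1,\dots$, each dividing the next, signed measures $\nu_j$ on $\R$, and positive measures $\zeta_j$ on $(0,\infty)$ with $\zeta_0=\delta_1$, such that for every $j\ge0$:

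\noindent(a) $\hat\nu_j=0$ on $[-1/R_j,1/R_j]$;

\noindent(b) $\nu_j\ge\zeta_j-\zeta_{j+1}$ on $(0,\infty)$;

\noindent(c) $\|\zeta_j\|+\int e^{\sqrt{|x|/R_j}}\,d|\nu_j|\le C\exp(-R_j^{1/12})$.
\end{lem}

\begin{proof}
The weight $w(x)=e^{\sqrt{|x|}}$ is submultiplicative. Since $K^{(m)}=K*(K_2')^{*m}$, there is an absolute constant $A$ with $\int w|K^{(m)}|\le A^m$ for all $m\ge1$. Choose an integer $m_0\ge4$ such that $4A^m/m!\le e^{-m}$ for $m\ge m_0$. Put
\[
m_{j+1}=m_j^2,\qquad R_{-1}=1,\qquad R_j=4m_j^2R_{j-1}.
\]
Given $\zeta_j$, define
\[
\rho_j=\int\rho_x^{m_j,R_j}\,d\zeta_j(x),\qquad
r_j=\rho_j*K_{1/R_j},\qquad
\nu_j=\rho_j-r_j,\qquad
\zeta_{j+1}=|r_j|\,1_{(0,\infty)}.
\]
Property (a) is immediate. Property (b) holds because $\rho_j=\zeta_j$ on $(0,\infty)$.

For (c), let $b_j=\int w(x/R_{j-1})\,d\zeta_j$, so that $b_0=e$. Abbreviate $m=m_j$ and $R=R_j$. Use \eqref{eq:cheb}, the inequality $\max(1,t^m)w(t)\le e^{2m\sqrt t}$ for $t\geq0$, and the identity $2m\sqrt{x/R}=\sqrt{x/R_{j-1}}$. These give
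\[
\int\max(1,|u/R|^m)\,w(u/R)\,d|\rho_j|(u)\le(1+e)b_j\le4b_j.
\]
The measure $\rho_j$ annihilates polynomials of degree less than $m$. Expand $K_{1/R}(x-u)$ in $u$ with the integral form of the remainder, and use submultiplicativity:
\[
\int w(x/R)|r_j(x)|\,dx\le\frac{A^m}{m!}\int|u/R|^mw(u/R)\,d|\rho_j|(u)\le e^{-m}b_j.
\]
Thus $b_{j+1}\le e^{-m_j}b_j$, and the left side of (c) is at most $6b_j$. For $j\ge1$ we have
\[
R_j\le\prod_{k\le j}m_k^3\le m_j^6=m_{j-1}^{12},\qquad b_j\le e^{1-m_{j-1}}.
\]
This proves (c).
\end{proof}

\begin{lem}\label{lem:large}
There is an absolute constant $C_0$ with the following property. For all $n\ge2$ and $\omega^2\ge C_0\log^{25}(en)$, there are priors under which $M\ge0$ and
\[
\Delta\ge c/\omega,\qquad\E_{\pi_k}M^2\le C/\omega^2\quad(k=0,1),\qquad\eta\le C\exp(-c\sqrt n\,\omega^2).
\]
\end{lem}

\begin{proof}
\emph{The family.} Put $p_j(z)=R_j^4\sin^2(z/R_j^2)$. For integers $k$ and real $x$ we have $|\sin kx|\le|k\sin x|$. Hence, for real $z$,
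\[
0\le p_0(z)\le p_1(z)\le\cdots\le z^2.
\]
By Lemma \ref{lem:scales}(c), there is $c_1\in(0,1]$ with $c_1\sum_jR_j^4\|\nu_j\|\le1$. Choose a probability measure $\mu$ on $(-\infty,0]$ that dominates $c_1\sum_jR_j^4|\nu_j|$ on that half-line. Define
\[
\tilde\mu_z=\mu+c_1\sum_{j\ge0}p_j(z)\,\nu_j.
\]
Each $\nu_j$ has total mass zero, so $\tilde\mu_z$ has mass one. For real $z$ it is nonnegative on $(-\infty,0]$. On $(0,\infty)$, property (b) and summation by parts give
\[
\sum_jp_j\nu_j\ge p_0\zeta_0+\sum_{j\ge1}(p_j-p_{j-1})\zeta_j\ge p_0\,\delta_1.
\]
So $\tilde\mu_z$ is a probability measure with $\tilde\mu_z(\{1\})\ge c_1p_0(z)$. By (c), it also satisfies $\int_{x>0}x^4\,d\tilde\mu_z\le Cz^2$. Let $\mu_z$ be its image under $x\mapsto x/\omega$.

\emph{Extension to a strip.} Take $y=\omega^2/144$. On the strip, $|p_j(z)|\le R_j^4\exp(\omega^2/(72R_j^2))$. After rescaling, $\nu_j$ has no spectrum in $(-\omega/R_j,\omega/R_j)$. By \eqref{eq:smooth},
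\[
\|\mu_z*\varphi\|_1\le1+C\sum_jR_j^4\exp\Big(-R_j^{1/12}-\frac{\omega^2}{72R_j^2}\Big).
\]
If $R_j^{1/12}\le2\log n$, then $\omega^2/(72R_j^2)\ge\log n$ by the choice of $C_0$. Otherwise $\exp(-R_j^{1/12}/2)\le1/n$. The sum is therefore at most
\[
\frac1n\sum_jR_j^4\exp(-R_j^{1/12}/2)\le\frac Cn.
\]
The series converges uniformly on the strip, so it is holomorphic there.

\emph{The gap.} Apply Lemma \ref{lem:family} with $z_1=1/\sqrt n$ and $d=c_2\sqrt n$, where $c_2\le1$ is a small constant. This gives the bound on $\eta$.

We have $g(0)=0$. Since $p_0(z_1)\ge1/(2n)$,
\[
\omega\,g(z_1)\ge1-\Big(1-\frac{c_1}{2n}\Big)^{n-1}\ge c.
\]
The fourth-moment bound gives $\E_{\Pi_z}(\omega M)^4\le Cnz^2$. Hence $\omega g(z)\le Cn^{1/4}|z|^{1/2}$, and
\[
\omega\int g\,|\chi|\le Cn^{1/4}z_1\sqrt d=C\sqrt{c_2}.
\]
Choosing $c_2$ small yields $\Delta\ge c/\omega$. In the same way, $\E_{\Pi_z}(\omega M)^2\le C\sqrt n\,|z|$ and $\int|s||\chi|\le Cz_1$ give the second-moment bound.
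\end{proof}

\subsection*{A.4 The Trade-off for One Agent}

\begin{lem}\label{lem:reduce}
Suppose that $M\ge0$ and $\E M^2\le S^2$ under both priors. Then
\[
\mathcal B(n,D)\ge\Delta-\sqrt{2\eta(e^D+4S^2)},\qquad
2\mathcal R(N,n)\ge N\big(\Delta-3S\sqrt{N\eta}\big).
\]
\end{lem}

\begin{proof}
For the first bound, replace the operator by its conditional mean given $Y$. Shift it so that its bias lies in $[0,\varTheta]$, where $\varTheta=\varTheta^++\varTheta^-$. We may assume $\varTheta<\Delta\le S$. Then $\E_{\pi_k}\hat M^2\le e^D+4S^2$. Writing $f_0,f_1$ for the marginal densities of $Y$, the Cauchy--Schwarz inequality gives
\[
\Delta-\varTheta\le\int|\hat M|\,|f_1-f_0|\le\sqrt{2\eta(e^D+4S^2)}.
\]

For the second bound, draw all agents independently from $\pi_0$, or all from $\pi_1$. The two laws of the data are within $N\eta$ in $L^1$. Let $\hat V$ have worst-case error $r$, and clip it to $[0,Nb]$. This increases its expected error under either prior by at most $N\E(M-b)_+\le NS^2/b$. The two expectations of the clipped estimator differ by at most $N^2b\eta$. Hence
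\[
N\Delta\le2r+2NS^2/b+N^2b\eta.
\]
Take $b=S/\sqrt{N\eta}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bv}]
The max-operator gives the upper bounds in (I) and (II). The lower bounds for large $n$ follow from Lemmas \ref{lem:small} and \ref{lem:reduce} with $S=\tau$, letting $\beta\uparrow1$ in (I).

Next apply Lemma \ref{lem:large} with $\omega^2=C_1\max\{D/\sqrt n,\ \log^{25}(en)\}$. For a large constant $C_1$, the terms subtracted from $\Delta$ in Lemma \ref{lem:reduce} are at most $\Delta/2$ whenever $N\le e^D$. So, for all $n\ge2$, $D\ge1$ and $N\le e^D$,
\begin{equation}\label{eq:general}
\min\Big\{\mathcal B(n,D),\ \frac{\mathcal R(N,n)}N\Big\}\ge c\,\min\Big\{\frac{n^{1/4}}{\sqrt D},\ \frac1{\log^{25/2}(en)}\Big\}.
\end{equation}
This gives the lower bound in (III). It also gives (II) for bounded $n$.

For the upper bound in (III), use Theorem \ref{th:cascade} with $\omega^2=cD/\sqrt n$, where $c$ is small enough that the variance is at most $e^D$. In the range of (III), the requirement $\omega\ge\log(en)$ can fail only if both $n$ and $D$ are bounded. The max-operator covers that case.
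\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sm2}]
Let $\bar Y_\beta=\sum_ap_aY_a$ with $p_a\propto e^{\beta Y_a}$. SM2 is the average of $\bar Y_\beta$ over $\beta\in[\alpha,\alpha+\omega]$. The gradient of $\bar Y_\beta$ has entries $p_a(1+\beta(Y_a-\bar Y_\beta))$. Its $\ell_1$ norm is at most
\[
1+2\big(\max_a\beta Y_a-\beta\bar Y_\beta\big)\le1+2\log n.
\]
The variance of SM2 is therefore at most $(1+2\log n)^2$, and Theorem \ref{th:bv}(I) applies.
\end{proof}

\subsection*{A.5 The Multi-Agent Bounds}

We use the following observation twice. Suppose that two priors on $(\theta_1,\dots,\theta_N)$ keep the vector of maxima in $\{0,\tau\}^N$. Suppose also that their means of $V$ differ by $\Gamma$, and that their data laws are within $\eta'$ in $L^1$. Under both priors $V$ lies in one interval of length at most $LN\tau$. Clipping the estimator to this interval gives
\begin{equation}\label{eq:two}
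2\mathcal R_f(N,n)\ge\Gamma-LN\tau\eta'.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:mixer}]
At $\omega=\sqrt{2\log n}$, the bounds of Section 2.2 show that Mellowmax has absolute bias at most $\sqrt{(\log n)/2}$ and variance at most $1$. The function $f$ is $L$-Lipschitz in $\ell_1$, so (I) follows.

For (II) and (III), take $N$-fold products of the priors of Lemma \ref{lem:small} with $D=\log(eN)$. Then $\eta'\le N\eta\le1/n$. Under each prior the maxima are independent and take values in $\{0,\tau\}$. Couple the two vectors of maxima so that one dominates the other in every coordinate. Assumption \ref{as:mix} then gives $\Gamma\ge lN\Delta=(l-o(1))N\tau$. Now apply \eqref{eq:two}, letting $\beta\uparrow1$ for (II).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:vdn}]
The upper bounds in (I) and (III) are Theorem \ref{th:mixer}(I). The lower bound in (I) is Theorem \ref{th:mixer}(III) for large $n$, and \eqref{eq:general} for bounded $n$. The lower bounds in (II) and (III) follow from \eqref{eq:general}.

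For the upper bound in (II), take $\hat V=\sum_icm_\omega(Y_i)$ with independent randomization and $\omega^2=cD/\sqrt n$. Choose $c$ so that the mean square error in Theorem \ref{th:cascade} is at most $e^{D/2}$. By independence,
\[
\E|\hat V-V|\le CN/\omega+\sqrt N\,(eN)^{1/4}\le CNn^{1/4}/\sqrt D.
\]
If $\omega<\log(en)$, then $n$ and $N$ are bounded, and the max-operator suffices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:qmix}]
We use random codes, as in Wyner's (1975) covering argument and Nemirovski's (2000) lower bounds for functionals.

Let $\tau^2=\log(1+n/100)$, so that $\tau\ge c\sqrt{\log n}$. Encode the bit $0$ by $\theta_i=0$. Encode the bit $1$ by $\theta_i=\tau e_a$ with $a$ uniform. The resulting densities $\phi_0,\phi_1$ of $Y_i$ satisfy
\[
\chi^2(\phi_1\|\phi_0)=(e^{\tau^2}-1)/n=1/100.
\]
With $\bar\phi=(\phi_0+\phi_1)/2$, it follows that
\[
\int\frac{\phi_0^2+\phi_1^2}{2\bar\phi}=1+\int\frac{(\phi_1-\phi_0)^2}{4\bar\phi}\le1+\frac1{200}.
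\]

Draw two codebooks $\mathcal C_0,\mathcal C_1$, each consisting of $k=\lceil e^{N/50}\rceil$ independent uniform words in $\{0,1\}^N$. A uniformly chosen word of a codebook defines a prior. Its data law has expected $\chi^2$ divergence at most $e^{N/200}/k$ from $\bar\phi^{\otimes N}$. By Hoeffding's inequality, the probability that two words from different codebooks are at Hamming distance less than $N/4$ is at most $k^2e^{-N/8}$. For large $N$ we can therefore fix codebooks at distance at least $N/4$ whose data laws satisfy $\eta'\le Ce^{-cN}$.

Define
\[
f_\pm(v)=\frac{L+l}2\sum_iv_i\pm\frac{L-l}2\min_{x\in\mathcal C_0}\|v-\tau x\|_1.
\]
Both functions satisfy Assumption \ref{as:mix}. The minimum vanishes under the first prior and is at least $N\tau/4$ under the second. For one of the two signs, therefore, $\Gamma\ge(L-l)N\tau/8$. For $N\ge N_0(L/l)$, inequality \eqref{eq:two} gives $\mathcal R_f\ge(L-l)N\tau/20$.
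\end{proof}

\end{document}
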